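\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bv}{\mathbf{v}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{A Sharp One-Nat Barrier for Maximizing the Regularized\\ Classification Gain of Vector Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how well a polynomial-time algorithm can maximize the classification gain of a vector signal. We consider $N$ samples with $b$-bit integer coordinates in a fixed dimension $d$, and regularize each class covariance by adding the identity. We give a deterministic algorithm that uses $O(J\log(b/\epsilon))$ classes and codes the signal within $1+\epsilon$ nats per sample of the best $J$-class scheme. We prove that for every $d\geq2$ it is NP-hard to come within $1-\epsilon$ nats, even with $JN^{c}$ classes, where $c>0$ depends on $\epsilon$. For two-channel signals, the threshold is a factor $e$ in the gain, or $4.34$ dB. The lower bound also applies to the continuous relaxation, and to the unregularized integer problem when singular classes are forbidden. With only $\kappa J$ classes, the algorithm recovers a fraction of the optimal logarithmic gain that tends to $1-e^{-\kappa}$ as $J$ grows, less an additive constant. For $d\geq2$ this fraction is also optimal unless $\mathrm{P}=\mathrm{NP}$.
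\end{abstract}

\section{Introduction}

Images and sounds have statistics that change from place to place, so a coder can save bits by sorting their samples into classes. The samples are often vectors, such as stereo pairs, chrominance pairs, or blocks of a scalar signal. The saving, net of the cost of sending the class labels, is measured by the {\it classification gain}.

Ma \cite{ma} proposed to classify a signal blindly by maximizing this gain. He relaxed the class memberships to continuous variables and rounded them at random, and he argued that the loss from these two steps vanishes for long signals. This leaves the question of how well the relaxed problem itself can be solved. His formulation is for scalar samples. We answer the question for its extension to vector samples, where each class has its own covariance matrix.

In data compression, coding with classes goes back at least to Chen and Smith \cite{chen}, and the gain was used as a design criterion by Joshi et al.\ \cite{joshi}. In pattern recognition, the same objective is the classification likelihood of Celeux and Govaert \cite{celeux} and the cross-entropy clustering cost of Tabor and Spurek \cite{tabor}; see also \cite{kearns}. It is usually optimized by local search. Bl\"omer, Brauer and Bujna \cite{blomer} gave $(1+\epsilon)$-approximations of the cost for spherical classes on restricted instances, in time exponential in the number of classes.

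The closest lower bounds come from covering problems. Covering planar points by lines is NP-hard \cite{megiddo}, and its maximum coverage version is APX-hard \cite{dj}. A recent preprint rules out every constant approximation factor for the number of lines \cite{lines}. Since a collinear class is cheap to code, these results bear on algorithms that use $O(J)$ classes. They give no gap once $J\ln N$ classes are allowed, because the greedy algorithm then covers all points by lines. For abstract set systems, Cardinal, Fiorini and Joret \cite{cfj} proved that one nat is the additive approximation threshold of minimum entropy set cover, a problem introduced by Halperin and Karp \cite{hk}. Our constant has the same origin as theirs. In our problem, however, every subset of the samples is an admissible class, and a classifier may shorten or reshape a class to lower its variance. We show that the whole nat survives this freedom, already in the plane.

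\emph{Our contribution:} Let $G_J$ be the largest regularized gain with $J$ classes, for integer samples in a fixed dimension $d$. We give a deterministic polynomial-time algorithm that returns at most $K$ classes with gain
\begin{align}
G\geq\left(e^{-2/d}\,G_J\right)^{1-(1-1/J)^{K-1}}.\label{eq:main}
\end{align}
The factor $e^{2/d}$ corresponds to one nat per sample. For every $d\geq2$ we prove two matching lower bounds, assuming $\mathrm{P}\neq\mathrm{NP}$. The factor $e^{2/d}$ cannot be reduced, even if $K/J$ is a small power of $N$ (Theorem \ref{thm:nat}). For $K=\lfloor\kappa J\rfloor$, the limiting exponent $1-e^{-\kappa}$ cannot be increased (Theorem \ref{thm:exp}). In particular, with no extra classes the optimal exponent is $1-1/e$. These are worst-case results in which $J$ is part of the input. We claim no hardness for scalar samples.

\emph{Organization of the paper:} Section \ref{sec:model} fixes the signal model and Section \ref{sec:gain} defines the gain. The algorithm is described in Section \ref{sec:alg} and analyzed in Section \ref{sec:perf}. Section \ref{sec:hard} constructs hard point sets, which Section \ref{sec:lower} turns into hard signals. Section \ref{sec:concl} concludes.

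\section{Signal Model}\label{sec:model}

A signal is a list $x_1,\ldots,x_N\in\Z^d$, with repetitions allowed. The dimension $d$ is fixed. A {\it membership matrix} has entries $a_{ni}\geq0$ with $\sum_ia_{ni}=1$ for every $n$. A nonempty class $i$ has mass, mean and covariance
\begin{align}
p_i=\frac1N\sum_na_{ni},\qquad
\mu_i=\frac{\sum_na_{ni}x_n}{Np_i},\qquad
\Sigma_i=\frac{\sum_na_{ni}(x_n-\mu_i)(x_n-\mu_i)^T}{Np_i}.
\end{align}
If all entries are $0$ or $1$, we call the matrix a {\it classification scheme} and write $z_n$ for the class of sample $n$. The mean and covariance of the whole signal are $\mu_x$ and $\Sigma_x$. Entropies are in nats, and $[t]=\{1,\ldots,t\}$.

\section{Classification Gain}\label{sec:gain}

We define the cost and the gain of a membership matrix by
\begin{align}
C(a)=\sum_{i:\,p_i>0}p_i\left(\ln\frac1{p_i}+\frac12\ln\det(\Sigma_i+I)\right),\qquad
G(a)=\exp\left(\frac2d\bigl(C_1-C(a)\bigr)\right),\label{eq:cost}
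\end{align}
where $C_1=\frac12\ln\det(\Sigma_x+I)$. Let $C_J$ be the least cost, and $G_J$ the largest gain, of a scheme with at most $J$ classes.

Deleting the terms $I$ gives the {\it unregularized} cost and gain. That cost is the rate of a high-resolution Gaussian coder with classes, up to a term that depends only on the distortion. For $d=1$, that gain is the one in \cite{ma}. Some safeguard is needed, since a single class with singular covariance makes the unregularized gain infinite. The term $I$ acts as a noise floor at the scale of the integer grid.

A {\it model} is a pair $\theta=(\mu,S)$ with $S$ positive definite. Put
\begin{align}
L_\theta(x)=\tfrac12\left(\ln\det S+(x-\mu)^TS^{-1}(x-\mu)+\tr S^{-1}-d\right).
\end{align}
By the formula for the divergence between two Gaussians, the average of $L_\theta$ over class $i$ is
\begin{align}
\tfrac12\ln\det(\Sigma_i+I)+D\bigl(\mathcal N(\mu_i,\Sigma_i+I)\,\|\,\mathcal N(\mu,S)\bigr).\label{eq:kl}
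\end{align}
The next lemma is the usual variational form of the classification likelihood (compare \cite{celeux,tabor}).

\begin{lemma}\label{lem:var}
The cost $C(a)$ is the infimum, over models $\theta_i$ and weights $w_i>0$, of
\begin{align}
\Phi=\frac1N\sum_{n,i}a_{ni}\bigl(L_{\theta_i}(x_n)-\ln w_i\bigr)+\sum_iw_i-1.\label{eq:phi}
\end{align}
Every membership matrix with at most $K$ classes has cost at least $C_K$.
\end{lemma}
\begin{proof}
The first claim follows from (\ref{eq:kl}) and $\inf_{w>0}(w-p\ln w)=p-p\ln p$. Thus $C$ is an infimum of affine functions of $a$, and so it is concave. Every membership matrix is a convex combination of schemes, which gives the second claim.
\end{proof}

So the continuous relaxation has exactly the same optimum as the integer problem, for every $N$.

\section{Classification Algorithm}\label{sec:alg}

We use a linear relaxation, in which samples are assigned to models. Let $\Theta$ be the list of models from Lemma \ref{lem:list} below, with accuracy $\eta=1/(4J)$. An {\it option} is a pair $f=(\theta_f,w_f)$ with $\theta_f\in\Theta$ and $w_f\in\{1/N,2/N,\ldots,1\}$. The relaxation is
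\begin{align}
&\mbox{(Linear)}\quad\min\ \frac1N\sum_{n,f}a_{nf}\bigl(L_{\theta_f}(x_n)-\ln w_f\bigr)+\sum_fw_fy_f-1\\
&\mbox{Subject to:}\quad 0\leq a_{nf}\leq y_f,\qquad\sum_fa_{nf}=1\ \mbox{ for all }n,\qquad\sum_fy_f\leq J.
\end{align}
Algorithm \ref{alg} rounds its solution one class at a time. The rounding is of the type used by Kleinberg and Tardos \cite{kt} and by Young \cite{young}. What has to be added here is control of the label entropy.

\begin{algorithm}[h]
\caption{Classification by sequential rounding}\label{alg}
\begin{algorithmic}
\Procedure{classify}{$x_1,\ldots,x_N,J,K$}
\State compute an optimal solution $(a,y)$ of (Linear)
\For{$t\gets1,K-1$}
\State draw option $f$ with probability $y_f/J$; with the remaining probability, skip this round
\State draw $\xi$ uniformly from $(0,1]$
\State set $z_n=t$ for every unassigned $n$ with $a_{nf}\geq\xi y_f$
\EndFor
\State set $z_n=K$ for every unassigned $n$
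\State \textbf{Return} $z_1,\ldots,z_N$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\section{Performance Analysis}\label{sec:perf}

\begin{lemma}\label{lem:list}
Let $0<\eta\leq1$. In time polynomial in the input length and $1/\eta$, one can list a set $\Theta$ of rational models with the following property. For every nonempty set of samples, taken as a class, some model in $\Theta$ makes the divergence in (\ref{eq:kl}) at most $\eta$.
\end{lemma}
\begin{proof}
Let the class have mean $\mu_0$, covariance $\Sigma_0$ and affine dimension $r$. Choose samples $b_0,\ldots,b_r$ in it that span a simplex of maximum $r$-dimensional volume. If $r=0$, the model $(b_0,I)$ is exact. Otherwise, let $A$ have columns $b_j-b_0$. By Cramer's rule and maximality, each sample of the class is $b_0+Au$ with $u\in[-1,1]^r$. Let $\bar u$ and $T$ be the mean and covariance of $u$. The origin and each coordinate unit vector occur with probability at least $1/N$, so $T\succeq I/(2dN)$.

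Round the entries of $\bar u$ and $T$ to the nearest multiples of $\delta=1/\lceil6d^3N/\eta\rceil$, obtaining $u'$ and a symmetric $T'$. Put $\beta=2d^2N\delta\leq\eta/(3d)$. Then $(1-\beta)T\preceq T'\preceq(1+\beta)T$ and $(u'-\bar u)(u'-\bar u)^T\preceq\beta T$. With $S_0=\Sigma_0+I$, the model $\mu=b_0+Au'$, $S=AT'A^T+I$ therefore satisfies
\begin{align}
(1-\beta)S_0\preceq S\preceq(1+\beta)S_0,\qquad(\mu-\mu_0)^TS_0^{-1}(\mu-\mu_0)\leq\beta.
\end{align}
Its divergence is at most $\frac12\bigl((d+1)\beta/(1-\beta)+d\beta\bigr)\leq3d\beta\leq\eta$. The entries of $u'$ and $T'$ lie in $[-1,1]$. We can thus enumerate all choices of $b_0,\ldots,b_r$, $u'$ and positive definite $T'$ in polynomial time.
\end{proof}

\begin{theorem}\label{thm:alg}
Let $2\leq J\leq N$, $K\geq2$ and $\rho=(1-1/J)^{K-1}$. A deterministic algorithm, polynomial in the input length and $K$, returns a scheme with at most $K$ classes and cost
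\begin{align}
C\leq(1-\rho)(C_J+1)+\rho\,C_1.\label{eq:alg}
\end{align}
Equivalently, its gain satisfies (\ref{eq:main}).
\end{theorem}
\begin{proof}
Take an optimal $J$-class scheme, and give each class the option formed by its model from Lemma \ref{lem:list} and its mass. This shows that the value $V$ of (Linear) is at most $C_J+1/(4J)$.

Put $\alpha=1-1/J$. We evaluate $\Phi$ on the output of Algorithm \ref{alg}. If round $t$ draws $f$, class $t$ gets the model $\theta_f$ and the discounted weight $\alpha^{t-1}w_f$. Class $K$ gets the model $(\mu_x,\Sigma_x+I)$ and the weight $\rho$. By Lemma \ref{lem:var}, the cost is at most $\Phi$.

In each round, an unassigned sample $n$ is taken by option $f$ with probability $a_{nf}/J$, and it stays unassigned with probability $\alpha$. So it is taken by $f$ in round $t$ with probability $\alpha^{t-1}a_{nf}/J$, and it ends in class $K$ with probability $\rho$. Also
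\begin{align}
\sum_{t=1}^{K-1}\frac{\alpha^{t-1}}J=1-\rho,\qquad\E(z_n-1)=\sum_{t=1}^{K-1}\alpha^t=(J-1)(1-\rho).
\end{align}
Substituting in (\ref{eq:phi}) gives
\begin{align}
\E\Phi=(1-\rho)\left(V+(J-1)\ln\frac1\alpha\right)+\rho\,C_1.
\end{align}
Now $(J-1)\ln(1/\alpha)=1-\sum_{j\geq1}J^{-j}/(j(j+1))\leq1-1/(2J)$. Hence $\E\Phi$ is below the right side of (\ref{eq:alg}) by at least $(1-\rho)/(4J)\geq1/(4J^2)$.

A round has at most $N+1$ distinct outcomes for each option. Given the earlier rounds, the conditional expectation of $\Phi$ is a sum of polynomially many explicit terms, by the same calculation. We may therefore choose in each round an outcome that minimizes it. Finally, we replace the numbers $L_{\theta_f}(x_n)-\ln w_f$, $L_{(\mu_x,\Sigma_x+I)}(x_n)$ and $\ln\alpha$ by rationals within $\iota=1/(12KJ^2)$. This loses at most $2\iota$ in the linear program and $2K\iota$ in the rounding, which the slack $1/(4J^2)$ absorbs.
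\end{proof}

\begin{corollary}\label{cor:alg}
Suppose all coordinates are at most $2^b$ in absolute value, with $b\geq1$. Let $0<\epsilon<1$ and $K\geq1+J\ln(db/\epsilon)$. Then the scheme of Theorem \ref{thm:alg} has cost at most $C_J+1+\epsilon$.
\end{corollary}
\begin{proof}
We have $C_J\geq0$, $C_1\leq\frac d2\ln(1+4^b)\leq db$ and $\rho\leq\epsilon/(db)$.
\end{proof}

\section{Hard Point Sets}\label{sec:hard}

We need one result from complexity theory. It follows from the PCP theorem \cite{almss} and parallel repetition \cite{raz}, applied to the regular formulas of Feige \cite{feige}.

\begin{lemma}[Label Cover]\label{lem:lc}
For every $\beta>0$ there are constants $D_A,D_B,n_A,n_B$ for which the following problem is NP-hard. The input is a bipartite graph with sides $A$ and $B$, whose vertices have degrees $D_A$ and $D_B$ respectively, and a map $\pi_{ab}:[n_A]\to[n_B]$ for each edge. A labeling $\sigma$ satisfies the edge $ab$ if $\pi_{ab}(\sigma(a))=\sigma(b)$. One must distinguish the case where some labeling satisfies all edges from the case where none satisfies more than a fraction $\beta$.
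\end{lemma}

From now on, asymptotic notation refers to the size of this instance tending to infinity, with the accuracy parameters fixed. By taking disjoint copies we may assume that the instance is large.

The next lemma is Feige's construction \cite{feige}, in essentially the form used in \cite{flt,cfj}. We include a proof because we need the sets to be arranged in boundedly many partitions.

\begin{lemma}\label{lem:sets}
For every $\delta\in(0,1)$ there are constants $k\geq3$ and $s$ for which the following problem is NP-hard. The input is a set $E$ and $k$ partitions of $E$ into blocks of size at most $s$, one of them into singletons. One must distinguish two cases.
\begin{itemize}
\item (Yes) Some $|E|/s$ blocks cover $E$.
\item (No) For every $\ell$, any $\ell$ blocks cover at most $(1-e^{-s\ell/|E|}+\delta)|E|$ elements.
\end{itemize}
\end{lemma}
\begin{proof}
Fix an integer $t$. The elements of $E$ are the tuples $(b,a_1,\ldots,a_t,w)$, where $b\in B$, the $a_j$ are neighbors of $b$ with repetitions allowed, and $w:[n_B]\to[t]$. For $a\in A$ and $\sigma\in[n_A]$, the set $S_{a\sigma}$ contains this tuple if $a_j=a$ and $w(\pi_{ab}(\sigma))=j$ for some $j$. Each set has size $s=D_AD_B^{t-1}t^{n_B}\geq t$, and $|E|=s|A|$. Each element lies in at most $tn_A$ sets. Greedy coloring therefore splits the sets into boundedly many families of disjoint sets. Complete each family to a partition by singletons, and add partitions into singletons as needed.

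If a labeling $\sigma$ satisfies all edges, then the sets $S_{a\sigma(a)}$ cover $E$, as one sees by taking $j=w(\sigma(b))$.

In the other case, take $\ell$ blocks and put $\lambda=\ell/|A|$. We may assume $\lambda\leq\ln(1/\delta)$. The chosen singletons cover a fraction at most $\lambda/t$ of $E$. Let $\mathcal S(a)$ be the list of labels $\sigma$ for which $S_{a\sigma}$ was chosen, and consider a uniformly random element. If the $t$ sets $\pi_{a_jb}(\mathcal S(a_j))$ are pairwise disjoint, then the probability over $w$ of missing all chosen sets $S_{a\sigma}$ is at least
\[
\Psi=(1-1/t)^{\sum_j|\mathcal S(a_j)|}.
\]
Each $a_j$ is uniform on $A$, so $\E\Psi\geq(1-1/t)^{t\lambda}$ by Jensen's inequality. If one of the lists has more than $h$ labels, then $\Psi\leq(1-1/t)^h$.

For two given indices, the probability that both lists have at most $h$ labels and their projections meet is at most $h^2\beta$. To see this, label each $a$ at random from its list (arbitrarily if the list is empty), and label each $b$ by projecting the label of a random neighbor. The expected fraction of satisfied edges is at least $h^{-2}$ times the probability in question. The uncovered fraction is thus at least
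\[
(1-1/t)^{t\lambda}-\lambda/t-(1-1/t)^h-t^2h^2\beta.
\]
Choosing $t$, then $h$, then $\beta$ makes this at least $e^{-\lambda}-\delta$ for all $\lambda\leq\ln(1/\delta)$.
\end{proof}

\begin{definition}
Let $Q$ be a finite set. A {\it grid line} of $Q^k$ in direction $i$ is obtained by fixing all coordinates except the $i$th. Let $P\subseteq Q^k$ and let $J_0$ be a positive integer. The pair $(P,J_0)$ is {\it coverable} if $J_0$ grid lines cover $P$. It is {\it $\delta$-scattered} if, for every $\ell$, any $\ell$ grid lines cover at most $(1-e^{-\ell/J_0}+\delta)|P|$ points of $P$.
\end{definition}

We now replace blocks by grid lines. We color the lines by the generalized inner product, whose discrepancy bound is due to Babai, Nisan and Szegedy \cite{bns}. The analysis borrows the polynomial approximation of Green and Tao \cite{gt}, and it treats one direction at a time as in Conlon, Fox and Zhao \cite{cfz}.

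\begin{lemma}\label{lem:grid}
For every $\delta\in(0,1)$ there is a constant $k\geq3$ such that it is NP-hard to distinguish coverable pairs from $\delta$-scattered pairs. The instances satisfy $2\leq|Q|\leq|P|$, $J_0\geq2$ and $|P|/J_0\to\infty$, and no grid line contains more than $(1+\delta)|P|/J_0$ points of $P$.
\end{lemma}
\begin{proof}
Apply Lemma \ref{lem:sets} with $\delta_1=\delta/3$. Choose a prime $m$ with $|E|\leq m\leq2|E|$. We may assume $m\geq k^2$. Name the blocks of each partition by distinct elements of $\F_m$. An element of $E$ is then identified with the vector $\bv=(v_1,\ldots,v_k)\in\F_m^k$ of the names of its blocks.

Let $Q=\F_m^r$ and $q=m^r$, where $r$ is a large constant, chosen last. For $u\in Q^k$, the {\it color} of the line through $u$ in direction $i$ is
\begin{align}
c_i(u)=\sum_{t=1}^r\prod_{j\neq i}u_{j,t}\in\F_m.
\end{align}
It depends only on $u_{-i}=(u_j)_{j\neq i}$. Put $\nu_{iv}=m\cdot\mathbf 1[c_i=v]$. Expectations below are over uniform $u$.

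\emph{Two properties of the coloring.} A {\it cylinder function} of $u_{-i}$ is a product $\phi=\prod_{j\neq i}\phi_j(u_{-i})$ in which $|\phi_j|\leq1$ and $\phi_j$ does not depend on $u_j$. Let $\chi$ be a nontrivial additive character of $\F_m$. Applying the Cauchy--Schwarz inequality once in each of the $k-1$ variables, and using that $c_i$ is multilinear, gives
\[
|\E\,\chi(c_i)\phi|^{2^{k-1}}\leq\E_{u,u'}\,\chi(c_i(u-u'))\leq(k/m)^r\leq m^{-r/2}.
\]
Here the middle expectation is the probability that all $r$ coefficients of one of the variables vanish. Since $\nu_{iv}-1=\sum_{\chi\neq1}\chi(c_i-v)$, we obtain
\begin{align}
|\E(\nu_{iv}-1)\phi|\leq m^{1-r/2^k}.\label{eq:disc}
\end{align}

Call a line in direction $i$ {\it good} if $(c_j)_{j\neq i}$ is uniformly distributed on $\F_m^{k-1}$ along it, and {\it bad} otherwise. These colors are linear forms in $u_i$, so the line is good if they are linearly independent. In a fixed nontrivial combination $\sum_{j\neq i}\lambda_jc_j$, the coefficient of $u_{i,t}$ is the nonzero polynomial $\sum_{j\neq i}\lambda_j\prod_{l\neq i,j}u_{l,t}$. By the Schwartz--Zippel lemma it vanishes with probability at most $k/m$, independently for each $t$. So the fraction of bad lines is at most $m^{k-r/2}$.

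\emph{The instance.} Let $P_0=\{u:(c_1(u),\ldots,c_k(u))\in E\}$. Let $P$ consist of the points of $P_0$ on no bad line, and put
\[
J_0=\left\lceil\left(1+\frac1m\right)\frac{|E|}s\cdot\frac{q^{k-1}}m\right\rceil.
\]
By (\ref{eq:disc}) with $\phi=1$, the number of lines with a given direction and color is $q^{k-1}/m$, up to a relative error $1/m$. A good line whose color names a block of size $s'$ contains $s'q/m^{k-1}$ points of $P_0$. The bad lines contain $o(q^k/m^k)$ points in all. Hence
\[
|P|=(1+o(1))|E|q^k/m^k,\qquad|P|/J_0=(1+o(1))sq/m^{k-1},
\]
and the side conditions of the lemma follow. In the Yes case, the lines whose direction and color name a block of the cover show that $(P,J_0)$ is coverable.

\emph{The No case.} Fix $\tau\in(0,s]$. For $0\leq j\leq k$, let $\omega_{iv}=1$ if $i\leq j$ and $\omega_{iv}=\nu_{iv}$ if $i>j$, and define
\begin{align}
V_j=\max_g\ \E\left[\sum_{\bv\in E}\Bigl(\prod_i\omega_{iv_i}\Bigr)\Bigl(1-\prod_i(1-g_{iv_i})\Bigr)-\tau\sum_{i,v}\omega_{iv}g_{iv}\right].\label{eq:hybrid}
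\end{align}
The maximum is over all $\{0,1\}$-valued functions $g_{iv}$ of $u_{-i}$. We claim that, uniformly in $\tau$,
\begin{align}
V_{j-1}\leq V_j+\delta_1|E|/k.\label{eq:step}
\end{align}
Fix the functions $g_{iv}$ with $i\neq j$ as in a maximizer for $V_{j-1}$. Put $W_{\bv}=\prod_{i>j}\nu_{iv_i}$ and $M_{\bv}=\prod_{i\neq j}(1-g_{iv_i})$, and define functions of $u_{-j}$ by
\[
A_v=\E_{u_j}\sum_{\bv\in E:\,v_j=v}W_{\bv}(1-M_{\bv}),\qquad
B_v=\E_{u_j}\sum_{\bv\in E:\,v_j=v}W_{\bv}M_{\bv}.
\]
Apart from a common term, the objectives for $j-1$ and $j$ are $\sum_v\E\,\omega_{jv}(A_v+g_{jv}(B_v-\tau))$, with $\omega_{jv}=\nu_{jv}$ and $\omega_{jv}=1$ respectively. Both are maximized by $g_{jv}=\mathbf 1[B_v>\tau]$. Writing $y_+=\max(y,0)$, we get
\begin{align}
V_{j-1}-V_j\leq\sum_v\E(\nu_{jv}-1)\bigl(A_v+(B_v-\tau)_+\bigr).\label{eq:diff}
\end{align}

Choose a polynomial $F$, of degree $h\geq1$, with $|F(y)-y_+|\leq\delta_1/(8k)$ on $[-s,s]$. It does not depend on $m$, $r$ or $\tau$. Each of $A_v$ and $B_v$ is a linear combination of cylinder functions of $u_{-j}$, with coefficients of total absolute value at most $2sm^k$. Products of cylinder functions are cylinder functions. So $A_v+F(B_v-\tau)$ is such a combination with total $O(m^{kh})$. By (\ref{eq:disc}), it contributes $O(m^{kh+2-r/2^k})$ to (\ref{eq:diff}).

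It remains to bound the contribution of the error $(B_v-\tau)_+-F(B_v-\tau)$. We have $\sum_v|\nu_{jv}-1|\leq2m\leq4|E|$ pointwise. On a good line $\E_{u_j}W_{\bv}=1$, so $0\leq B_v\leq s$. The good lines therefore contribute at most $\delta_1|E|/(2k)$. On a bad line the error is $O(m^{kh})$, so the bad lines contribute $O(m^{kh+1+k-r/2})$. For a large enough constant $r$, this proves (\ref{eq:step}).

Now let $\ell$ grid lines cover $N'$ points of $P_0$. Put $\lambda=s\ell m/(|E|q^{k-1})=(1+o(1))\ell/J_0$ and $\tau=se^{-\lambda}$. Taking $g_{iv}$ to be the indicator of the chosen lines in direction $i$ gives
\[
V_0\geq N'm^k/q^k-|E|\lambda e^{-\lambda}.
\]
For $j=k$ and each fixed $u$, the bracket in (\ref{eq:hybrid}) is the number of elements covered by a family of blocks, possibly including empty ones, minus $\tau$ times the size of the family. By Lemma \ref{lem:sets},
\[
V_k\leq|E|\max_{y\geq0}\left(1-e^{-y}+\delta_1-ye^{-\lambda}\right)=|E|\left(1-e^{-\lambda}-\lambda e^{-\lambda}+\delta_1\right).
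\]
With (\ref{eq:step}), this gives $N'\leq(1-e^{-\lambda}+2\delta_1)|E|q^k/m^k$. Since $e^{-\lambda}=e^{-\ell/J_0}+o(1)$ uniformly in $\ell$, the pair is $\delta$-scattered.
\end{proof}

The passage from coverage to entropy follows the idea of \cite{cfj}.

\begin{lemma}\label{lem:ent}
Let $(P,J_0)$ be a $\delta$-scattered instance from Lemma \ref{lem:grid}. Let $U$ be uniform on $P$, and let $\mathcal L$ be any random grid line containing $U$. Then
\[
H(\mathcal L)\geq\ln J_0+1-\delta',\qquad\mbox{where }\delta'=3\delta+2\delta\ln(1/\delta).
\]
\end{lemma}
\begin{proof}
Write the probabilities of the values of $\mathcal L$ as $t_i/J_0$. Then $t_i\leq1+\delta$, and any $\ell$ of the probabilities sum to at most $1-e^{-\ell/J_0}+\delta$. For $0<\tau\leq1$ it follows that
\[
\frac1{J_0}\sum_i\min(t_i,\tau)=1-\frac1{J_0}\sum_i(t_i-\tau)_+\geq\min_{y\geq0}(e^{-y}+\tau y)-\delta=\tau-\tau\ln\tau-\delta.
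\]
For $0\leq t\leq1+\delta$ we have $-t\ln t\geq\int_0^1\min(t,\tau)\,d\tau/\tau-(1+\delta)t$. Indeed, the integral is $t-t\ln t$ for $t\leq1$, and it is $1$ otherwise. Summing over $i$ and discarding the range $\tau<\delta$ gives
\[
H(\mathcal L)-\ln J_0\geq\int_\delta^1\left(1-\ln\tau-\frac\delta\tau\right)d\tau-1-\delta=1-\delta'.\qedhere
\]
\end{proof}

Finally, we draw a grid in the plane without creating new collinearities. Three distinct grid points form a {\it triangle} if no grid line contains all of them. A set with no triangle has at most two points or lies on a grid line.

\begin{lemma}\label{lem:draw}
Fix $k\geq3$. Let $\mathcal Z$ be a finite set with $|\mathcal Z|\geq2$, let $M=|\mathcal Z|^{3k}$, and let $\phi_0:\mathcal Z\to\Z$. In polynomial time one can find $\phi_1,\ldots,\phi_k:\mathcal Z\to\Z$ with $\phi_0\leq\phi_i\leq\phi_0+M$ such that
\begin{align}
\psi(\zeta)=\sum_{i=1}^k\phi_i(\zeta_i)\,(1,i)\in\Z^2
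\end{align}
is injective on $\mathcal Z^k$ and maps every triangle to three noncollinear points.
\end{lemma}
\begin{proof}
For a triangle $\zeta,\zeta',\zeta''$, regard $\det(\psi(\zeta')-\psi(\zeta),\psi(\zeta'')-\psi(\zeta))$ as a polynomial in the values of $\phi_1,\ldots,\phi_k$. It has degree at most one in each unknown. We show that it is nonzero.

Call one of the three points {\it isolated} in a coordinate if its entry there differs from the other two entries. At least two coordinates vary on the triangle, and each of these has one or three isolated points. They cannot all have the same single isolated point, since the other two points would then coincide. So, after renaming, $\zeta'$ is isolated in a coordinate $i$ and $\zeta''$ in a coordinate $j\neq i$. Set $\phi_i(\zeta_i')=\phi_j(\zeta_j'')=1$ and all other unknowns to zero. The images are $(0,0)$, $(1,i)$ and $(1,j)$, which are not collinear.

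Now fix the unknowns one at a time. There are fewer than $M$ polynomials, and each becomes identically zero for at most one value of the next unknown. So one of the $M+1$ allowed values keeps them all nonzero. Injectivity follows because any two grid points belong to a triangle.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

It suffices to treat $d=2$, since appending zero coordinates does not change the cost (\ref{eq:cost}). For independent samples $X,X',X''$ from a planar class with covariance $\Sigma$, we have $\E\det(X'-X,X''-X)^2=6\det\Sigma$. Hence any three samples $x,x',x''$ of a class in a scheme satisfy
\begin{align}
\det\Sigma\geq N^{-3}\det(x'-x,x''-x)^2.\label{eq:det}
\end{align}

Lemma \ref{lem:ent} gives a gap in label entropy, but a classifier could try to win it back through smaller variances. We prevent this by repeating $P$ many times with nearly Gaussian multiplicities. The intended classes then almost attain the maximum entropy bound, so reshaping a class brings almost no saving.

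\begin{theorem}\label{thm:nat}
For every $\epsilon>0$ there is $c>0$ such that the following holds for every $d\geq2$. Given a signal with coordinates bounded by a polynomial in $N$, an integer $J$ and a rational $\gamma$, it is NP-hard to distinguish
\[
C_J\leq\gamma\qquad\mbox{from}\qquad C_K\geq\gamma+1-\epsilon,\quad K=\lfloor JN^c\rfloor.
\]
For $d=2$ the same holds for the unregularized cost, minimized over schemes whose class covariances are all nonsingular.
\end{theorem}
\begin{proof}
We treat both costs together. For a class $w$, let $D_w$ be $\frac12\ln\det(\Sigma_w+I)$ or $\frac12\ln\det\Sigma_w$, as appropriate. Fix a small $\delta$ and take $(P,J_0)$ from Lemma \ref{lem:grid}.

\emph{The signal.} Choose positive integers $b_1,\ldots,b_B$ such that the step density proportional to $b_j$ on $(j-1,j]$ has differential entropy within $\delta$ of that of a Gaussian with the same variance. Such constants exist because the entropy difference is invariant under shifts and scaling, and we may approximate a truncated Gaussian by a step density with rational heights.

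Put $R=|P|^8$ and $T=[BR]$. Let $Y=(Y_0,Y_1,\ldots,Y_k)$ have independent coordinates, each taking the value $t\in T$ with probability proportional to $b_{\lceil t/R\rceil}$. Subtracting an independent uniform variable on $[0,1)$ from $Y_0$ gives the step density dilated by $R$. This variable has differential entropy $H(Y_0)$ and variance $\Var Y_0+1/12$. Therefore
\begin{align}
\tfrac12\ln(2\pi e\Var Y_0)\leq H(Y_0)+\delta,\qquad\Var Y_0=\Theta(R^2),\qquad\max_y\mathbb P(Y=y)=O(R^{-k-1}).\label{eq:shape}
\end{align}

Apply Lemma \ref{lem:draw} with $\mathcal Z=T\times Q$ and $\phi_0(t,\cdot)=Mt$. Put
\[
N=|P|\Bigl(R\sum_jb_j\Bigr)^{k+1},\qquad\Lambda=MN^3,\qquad\Delta=\Lambda M,\qquad J=J_0(BR)^{k-1}.
\]
For $y=(y_0,\ldots,y_k)\in T^{k+1}$ and $u\in P$, form the grid point $\zeta=((y_1,u_1),\ldots,(y_k,u_k))\in\mathcal Z^k$. Include $\prod_{i=0}^kb_{\lceil y_i/R\rceil}$ copies of the sample
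\begin{align}
\Lambda\psi(\zeta)+(0,y_0).
\end{align}
There are $N$ samples. Both $N$ and the coordinates are polynomial in $|P|$. A uniformly random sample has parameters $(Y,U)$, where $U$ is uniform on $P$ and independent of $Y$. Take $c=1/(3k)$. Since $N=\Theta(|P|^{8k+1})$, we have $K\leq JR^{1/2}$. Define
\begin{align}
\gamma_0=\ln J_0+H(Y)+\ln\frac\Delta{2\pi e}.
\end{align}

\emph{Three kinds of classes.} Call a class {\it wide} if its grid points include a triangle. Call it {\it regular} if they lie on one grid line, in direction $i$ say, and the covariance $\Gamma$ of $(Y_i,Y_0)$ within the class has both eigenvalues at least $R^{1/2}$. Call every other class {\it thin}.

For a regular class, a translation and a shear that sends $(1,i)$ to $(1,0)$ put the samples in the form $(\Delta(Y_i+\xi),Y_0)$, with $0\leq\xi\leq1$. The term $\xi$ changes the standard deviation of any unit linear functional of $(Y_i,Y_0)$ by at most $1/2$, which is a relative change of $o(1)$. The shear has determinant one and bounded entries. So $\det\Sigma_w=(1+o(1))\Delta^2\det\Gamma$, and both eigenvalues of $\Sigma_w$ tend to infinity. For either cost, uniformly over regular classes,
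\begin{align}
D_w=\ln\Delta+\tfrac12\ln\det\Gamma+o(1).\label{eq:reg}
\end{align}

\emph{Coverable pairs.} Assign each point of $P$ to one of the $J_0$ covering lines that contains it. Label a sample by the line assigned to $U$, in direction $i$ say, together with $(Y_j)_{j\neq0,i}$. There are at most $J$ labels, and their entropy is at most $\ln J_0+(k-1)H(Y_0)$. Every class is regular, with $\Gamma=(\Var Y_0)I$. By (\ref{eq:shape}) and (\ref{eq:reg}),
\begin{align}
C_J\leq\gamma_0+2\delta+o(1).\label{eq:yes}
\end{align}

\emph{Scattered pairs.} Take any admissible scheme with at most $K$ classes, and let $W$ be the class of the random sample. Let $\mathcal L$ be the line of $Q^k$ through $U$ in the direction of the class if the class is regular, and in direction $1$ otherwise. Given $Y$, the point $U$ is still uniform on $P$. So Lemma \ref{lem:ent} applies to $H(\mathcal L\mid Y)$ and gives
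\begin{align}
H(Y)+\ln J_0+1-\delta'\leq H(Y,\mathcal L)\leq H(W)+\sum_wp_wH(Y,\mathcal L\mid W=w).\label{eq:chain}
\end{align}
We claim that every regular or wide class satisfies
\begin{align}
H(Y,\mathcal L\mid W=w)\leq D_w-\ln\frac\Delta{2\pi e}+o(1).\label{eq:class}
\end{align}
A regular class determines $\mathcal L$ and all coordinates of $Y$ except $Y_i$ and $Y_0$. By the maximum entropy bound for integer vectors \cite{cover}, the left side is at most $\ln(2\pi e)+\frac12\ln\det(\Gamma+I/12)$. So (\ref{eq:class}) follows from (\ref{eq:reg}).

A wide class has three samples whose grid points form a triangle. Without the offsets $(0,y_0)$, their determinant in (\ref{eq:det}) is a nonzero multiple of $\Lambda^2$. The offsets change it by $O(\Lambda MR^2)=o(\Lambda^2)$. Thus
\[
D_w\geq\ln\frac{\Lambda^2}{2N^{3/2}}=\ln\frac{\Delta N^{3/2}}2.
\]
The left side of (\ref{eq:class}) is at most $\ln N$, so the claim holds for wide classes as well.

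For a thin class, $D_w\geq-\frac32\ln N$. This is immediate for the regularized cost, and it follows from (\ref{eq:det}) for a nonsingular class of integer samples. So (\ref{eq:class}) fails by at most $O(\ln|P|)$. We now bound the mass of such a class. If it has at most two grid points, then $Y$ takes $O(R)$ values on it. Otherwise it lies on a grid line and $\Gamma$ has an eigenvalue below $R^{1/2}$. By Chebyshev's inequality, at least three quarters of the class then has $(Y_i,Y_0)$ in a strip of width $4R^{1/4}$. The strip contains $O(R^{5/4})$ points of $T^2$, and the other coordinates of $Y$ are fixed. In both cases, (\ref{eq:shape}) gives $p_w=O(R^{1/4-k})$. The total mass of the thin classes is therefore
\[
O(KR^{1/4-k})=O(J_0R^{-1/4})=O(1/|P|).
\]
They add only $o(1)$ when (\ref{eq:class}) is averaged over the classes. Combining this average with (\ref{eq:chain}) gives
\begin{align}
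H(W)+\sum_wp_wD_w\geq\gamma_0+1-\delta'-o(1).\label{eq:no}
\end{align}
The left side is the cost of the scheme. Compute a rational $\gamma\in[\gamma_0+3\delta,\gamma_0+4\delta]$. If $\delta$ was chosen with $5\delta+\delta'\leq\epsilon$, the theorem follows from (\ref{eq:yes}) and (\ref{eq:no}).
\end{proof}

When fewer classes are allowed, the coverage gap can be used directly.

\begin{theorem}\label{thm:exp}
Fix $d\geq2$, $\kappa\geq1$ and $\epsilon>0$. Given a signal with coordinates bounded by a polynomial in $N$, an integer $J$ and a rational $\gamma\geq\ln N$, it is NP-hard to distinguish
\[
C_1-C_J\geq\gamma\qquad\mbox{from}\qquad C_1-C_{\lfloor\kappa J\rfloor}\leq(1-e^{-\kappa}+\epsilon)\gamma.
\]
\end{theorem}
\begin{proof}
Take $(P,J_0)$ from Lemma \ref{lem:grid}, and apply Lemma \ref{lem:draw} with $\mathcal Z=Q$ and $\phi_0=0$. The samples are $\Lambda\psi(u)$ for $u\in P$, where $\Lambda$ is a positive integer. Thus $N=|P|$, and we put $J=J_0$. The implied constants below do not depend on $\Lambda$.

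By (\ref{eq:det}), a class containing a triangle has $\frac12\ln\det(\Sigma+I)=2\ln\Lambda+O(\ln N)$. This applies to the whole signal. For a class of at least two points on a grid line, $\Sigma$ has rank one, and the same quantity is $\ln\Lambda+O(\ln N)$. The label entropy is between $0$ and $\ln N$. A coverable pair therefore has $C_1-C_J\geq\ln\Lambda-O(\ln N)$.

For a scattered pair and at most $\kappa J$ classes, the classes with at most two points have total mass at most $2\kappa J/N=o(1)$. The classes on grid lines have total mass at most $1-e^{-\kappa}+\delta$. All other classes contain triangles. Hence
\[
C_1-C_{\lfloor\kappa J\rfloor}\leq(1-e^{-\kappa}+\delta+o(1))\ln\Lambda+O(\ln N).
\]
Take $\delta$ small in terms of $\epsilon$, then $\Lambda=N^A$ for a large integer constant $A$, and finally $\gamma$ within $1$ of $(1-\delta)\ln\Lambda$.
\end{proof}

\begin{corollary}\label{cor:hard}
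Assume $\mathrm{P}\neq\mathrm{NP}$, and fix $d\geq2$, $\kappa\geq1$ and $\epsilon,\beta>0$. There is $c=c(\epsilon)>0$ such that neither of the following can be guaranteed by a polynomial-time algorithm, even if it may return fractional memberships.
\begin{itemize}
\item At most $JN^c$ classes, and cost at most $C_J+1-\epsilon$.
\item At most $\kappa J$ classes, and gain at least $\beta\,G_J^{\,1-e^{-\kappa}+\epsilon}$.
\end{itemize}
\end{corollary}
\begin{proof}
By Lemma \ref{lem:var}, an output with at most $K$ classes has cost at least $C_K$. Evaluating its cost to a small constant accuracy would therefore decide the large instances of Theorem \ref{thm:nat} or Theorem \ref{thm:exp}, applied with $\epsilon/2$.
\end{proof}

\begin{remark}
The signals in Theorem \ref{thm:nat} have $b=O(\log N)$. On them, for fixed $\epsilon$, Corollary \ref{cor:alg} achieves a loss of $1+\epsilon$ nats with $O(J\log\log N)$ classes. Unless $\mathrm{P}=\mathrm{NP}$, raising the number of classes to $JN^c$ does not bring the guaranteed loss down to $1-\epsilon$ nats.
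\end{remark}

\section{Conclusion}\label{sec:concl}

Relaxing the class memberships leaves the optimal classification gain unchanged, so the relaxed problem is as hard as the integer one. For the regularized gain in any fixed dimension $d\geq2$, and assuming $\mathrm{P}\neq\mathrm{NP}$, we have found the two constants that govern its approximation. With $\kappa J$ classes and large $J$, the recoverable fraction of the logarithmic gain is $1-e^{-\kappa}$. With many more classes, up to $JN^c$, the unavoidable loss is one nat per sample. One linear relaxation attains both limits, although its size grows quickly with $d$. The hard signals are worst-case constructions, and we do not know whether a similar barrier holds for random samples from a Gaussian mixture.

\end{document}
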